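# A Short Proof of the Sharp Fooling Rate for Universal Adversarial Perturbations against Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal adversarial perturbation (uAP) is a single vector that is added to all samples in order to change their predicted labels. Su, Li and Cui showed that the largest fooling rate of a uAP against a linear support vector machine (SVM) is one minus the proportion of the rarest class. In this paper, we prove their theorem by checking the sign of a slope. The argument takes a few lines, covers binary and multiclass SVMs together, and needs no generated or polar cones. In the multiclass case, it shows that a large multiple of any sample of the rarest class is optimal. It also gives the exact limiting fooling rate of their approximate solution. A trained SVM in the plane shows that this solution can be far from optimal without an additional condition.

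## 1. Introduction

Classifiers obtained by machine learning can be misled by deliberate changes to their inputs. Such a change may be aimed at one sample (sAP), at one class (cuAP), or at the whole dataset (uAP). We recall the three types in turn.

The sAP of neural networks was brought to attention by Szegedy et al. [10]. For an affine classifier, the shortest sAP moves the sample to the nearest decision hyperplane. This fact underlies DeepFool [6].

The uAP was introduced by Moosavi-Dezfooli et al. [5], who noticed that perturbed images tend to receive a few dominant labels. Zhang et al. [12] found experimentally that the scores of a perturbed image follow those of the uAP rather than those of the image.

The cuAP lies between these two types. Zhang et al. [11] attacked selected classes. Gupta et al. [3] computed class-wise perturbations directly from the weights of a linearized network.

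For linear SVMs, all three types were studied by Su, Li and Cui [8]. We take as their main theorem the multiclass uAP theorem [8, §4.3], together with its binary counterpart [8, §3.3]. Let $l^*$ be a rarest class, with proportion $\theta_{l^*}$ and weight vector $w_{l^*}$. The theorem and its proof assert that:

- the fooling rate is at most $1-\theta_{l^*}$;
- this value is reached when the norm budget $\xi$ is large;
- the uAP may be taken to be $\xi w_{l^*}/\|w_{l^*}\|$, which [8] calls an approximate solution.

The proof in [8] forms, for each class $q$, the cone generated by the vectors $w_l-w_q$, its polar cone, and the complement of the polar. It asserts that these complements have no common point, and then establishes inclusions among the sets. The binary case has a separate proof by quadratic inequalities. We know of no simpler earlier proof. There is a later journal version [9], of which we have seen only the abstract.

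In this paper, we fix the direction of the perturbation and follow each sample along it. The insight that a perturbation spares the class whose region contains it is due to [8]. Our test for whether a ray stays in a decision region is the textbook description of the recession directions of a polyhedron [7, §8], and Hein et al. [4] used a similar comparison of slopes for ReLU networks. None of our proofs relies on a cited result.

We make three contributions. Firstly, we obtain the bound and its attainment directly from one identity. **The whole proof consists of Proposition 2.2 and the few lines after Theorems 3.2 and 4.2.** Secondly, we determine when the approximate solution is optimal. The proof in [8] takes for granted that $w_{l^*}$ lies in the region of class $l^*$. This can fail, so the third assertion is false if it is read as unconditional optimality. Thirdly, we recover the sAP and cuAP formulas from the same identity.

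Section 2 gives the models and the key proposition. Sections 3 and 4 treat binary and multiclass SVMs. Section 5 contains two counterexamples, and Section 6 concludes.

## 2. Optimization Models for Perturbing Linear SVMs

### 2.1. Training models and decision functions

We write $[c]=\{1,\dots,c\}$, and $\|\cdot\|$ is the Euclidean norm. A binary linear SVM [1] predicts
$$
\hat k(x)=\operatorname{sign}(w^\top x+b),\qquad x\in\mathbb R^p. \tag{2.1}
$$
Given samples $x_i$ with labels $y_i\in[c]$, the multiclass SVM of Crammer and Singer [2] solves
$$
\min_{w,\ \zeta\ge0}\ \frac12\sum_{l=1}^c\|w_l\|^2+C\sum_{i=1}^n\zeta_i
\quad\text{s.t.}\quad (w_{y_i}-w_l)^\top x_i\ge1-\zeta_i,\quad i\in[n],\ l\ne y_i, \tag{2.2}
$$
and predicts
$$
\hat k(x)=\arg\max_{l\in[c]}w_l^\top x. \tag{2.3}
$$

Both classifiers select the largest of the affine scores $f_l(x)=w_l^\top x+b_l$. For (2.1), take $(w_l,b_l)=(lw,lb)$ with $l=\pm1$. For (2.3), take $b_l=0$.

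### 2.2. A common framework for the perturbations

**Assumption 2.1.** Every sample of the dataset $T=\{x_1,\dots,x_n\}$ has a unique largest score. Every class $T^l=\{x\in T:\hat k(x)=l\}$ has positive proportion $\theta_l=|T^l|/n$.

This is the setting of [8], whose proofs also count classes by predicted label and use strict score inequalities at the samples.

A vector $r$ *fools* $x\in T^k$ if $f_l(x+r)\ge f_k(x+r)$ for some $l\ne k$. Thus a tie counts as a change of label, as in [8, §4]. Our results on uAP hold with the same proofs under any other rule for ties.

For nonempty $\Omega\subseteq T$, the *fooling rate* $G_\Omega(r)$ is the fraction of $\Omega$ fooled by $r$. An optimal sAP for $x$ is a shortest vector that fools $x$. An optimal cuAP or uAP solves
$$
\max_{r\in\mathbb R^p}\ G_\Omega(r)\quad\text{s.t.}\quad\|r\|\le\xi, \tag{2.4}
$$
with $\Omega=T^k$ or $\Omega=T$, respectively.

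For $u\in\mathbb R^p$, let $S(u)$ be the set of labels $l$ that maximize $w_l^\top u$. This set is never empty.

**Proposition 2.2.** *Under Assumption 2.1, for every $u\in\mathbb R^p$ and $t\ge0$,*
$$
G_T(tu)\le1-\sum_{l\in S(u)}\theta_l. \tag{2.5}
$$
*For each $u$, equality holds for all sufficiently large $t$.*

*Proof.* For $x\in T^k$ and $l\ne k$,
$$
f_k(x+tu)-f_l(x+tu)=\underbrace{f_k(x)-f_l(x)}_{>0}+t\,(w_k-w_l)^\top u. \tag{2.6}
$$
If $k\in S(u)$, none of the slopes $(w_k-w_l)^\top u$ is negative, so $x$ is never fooled. If $k\notin S(u)$, some slope is negative, so $x$ is fooled for all large $t$. Since $T$ is finite, both claims follow. ∎

The remaining notation is needed only for sAP and cuAP. For $l\ne k$, the function $f_k-f_l$ takes both signs on $T$, so $w_k\ne w_l$. For $x\in T^k$, put
$$
v_{kl}=\frac{w_l-w_k}{\|w_l-w_k\|},\qquad d_l(x)=\frac{f_k(x)-f_l(x)}{\|w_l-w_k\|}.
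$$
Taking $tu=r$ in (2.6) gives
$$
r\text{ fools }x\iff v_{kl}^\top r\ge d_l(x)\ \text{ for some }l\ne k. \tag{2.7}
$$

## 3. Perturbations against Binary Linear SVMs

In this section, Assumption 2.1 holds and the classifier is (2.1).

### 3.1. The cases of sAP and cuAP

The first formula below is from [6], and the second is from [8].

**Theorem 3.1.** *The vector $-(w^\top x+b)w/\|w\|^2$ is an optimal sAP for $x\in T$. For every $\xi>0$, the vector $-k\xi w/\|w\|$ is an optimal cuAP for $T^k$.*

*Proof.* For $x\in T^k$, criterion (2.7) reads $v^\top r\ge d(x)$, where $v=-kw/\|w\|$ and $d(x)=|w^\top x+b|/\|w\|$. Since $v^\top r\le\|r\|$, the vector $d(x)v$ is a shortest solution. For the same reason, $\xi v$ fools every sample of $T^k$ that is fooled by some $r$ with $\|r\|\le\xi$. ∎

### 3.2. The case of uAP

**Theorem 3.2.** *Every $r$ satisfies $G_T(r)\le\max(\theta_1,1-\theta_1)$. For sufficiently large $\xi$, equality is attained by*
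$$
r=\begin{cases}-\xi w/\|w\|,&\theta_1>1/2,\\ \phantom{-}\xi w/\|w\|,&\theta_1\le1/2,\end{cases}
$$
*which is therefore an optimal uAP.*

*Proof.* Apply Proposition 2.2, noting that $S(r)\neq\emptyset$, $S(-w)=\{-1\}$ and $S(w)=\{1\}$. ∎

## 4. Perturbations against Multiclass Linear SVMs

In this section, Assumption 2.1 holds and the classifier is (2.3), with $c\ge3$.

### 4.1. The cases of sAP and cuAP

The sAP formula is again from [6], and the form of the cuAP is from [8].

**Theorem 4.1.** *If $x\in T^k$ and $l\ne k$ minimizes $d_l(x)$, then $d_l(x)v_{kl}$ is an optimal sAP for $x$. For any $l\ne k$, the vector $\xi v_{kl}$ fools all $x\in T^k$ with $d_l(x)\le\xi$. It is therefore an optimal cuAP once $\xi\ge\max_{x\in T^k}d_l(x)$.*

*Proof.* By (2.7), a vector that fools $x$ has norm at least $\min_{l\ne k}d_l(x)$, and $tv_{kl}$ fools $x$ whenever $t\ge d_l(x)$. ∎

In [8, §4.2], the label $l$ is chosen as the most frequent minimizer of $d_l(x)$ over $T^k$. The abstract of [9] describes the multiclass cuAP as approximate. Section 5.2 shows that the choice in [8] need not be optimal for small $\xi$.

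### 4.2. The case of uAP

We now prove the main theorem.

**Theorem 4.2.** *Let $l^*$ minimize $\theta_l$ over $[c]$.*

1. *Every $r\in\mathbb R^p$ satisfies $G_T(r)\le1-\theta_{l^*}$.*
2. *Let $z\in T^{l^*}$. For sufficiently large $\xi$, the vector $\xi z/\|z\|$ attains this bound, and so is an optimal uAP.*
3. *Suppose $w_{l^*}\ne0$. For sufficiently large $\xi$, the vector $\xi w_{l^*}/\|w_{l^*}\|$ has fooling rate exactly $1-\sum_{l\in S(w_{l^*})}\theta_l$. It is then an optimal uAP if*
$$
w_l^\top w_{l^*}<\|w_{l^*}\|^2\quad\text{for all }l\ne l^*. \tag{4.1}
$$
*If the rarest class is unique, (4.1) is also necessary.*

*Proof.* Part 1 is (2.5) with $u=r$ and $t=1$, because $S(r)\ne\emptyset$.

For part 2, $z\in T^{l^*}$ gives $S(z)=\{l^*\}$, and in particular $z\ne0$. Apply Proposition 2.2 with $u=z$.

For part 3, apply it with $u=w_{l^*}$. Condition (4.1) says that $S(w_{l^*})=\{l^*\}$. If the rarest class is unique, every other nonempty set of labels has total proportion greater than $\theta_{l^*}$. ∎

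**Remark 4.3.** The required size is explicit. If $S(u)=\{q\}$, then every point $x+tu$ with $x\in T$ receives label $q$ as soon as
$$
t>\max_{x\in T,\ l\ne q}\frac{(w_l-w_q)^\top x}{(w_q-w_l)^\top u},
$$
since this inequality says that $(w_q-w_l)^\top(x+tu)>0$ for all such $x$ and $l$.

**Remark 4.4.** Under a rank condition, the formula of [8] can also be repaired using only the weights. Let $W=[w_1,\dots,w_c]$ solve (2.2). Then $W\mathbf 1=0$, because subtracting a nonzero mean from the columns would preserve the constraints and lower the objective. Suppose $\operatorname{rank}W=c-1$, and let $u=(WW^\top)^+w_{l^*}$, where $+$ denotes the pseudoinverse. Since $W^+W$ is the orthogonal projection onto $\mathbf 1^\perp$,
$$
W^\top u=W^+We_{l^*}=e_{l^*}-\tfrac1c\mathbf 1.
$$
Hence $S(u)=\{l^*\}$, and $\xi u/\|u\|$ is an optimal uAP for large $\xi$.

## 5. Numerical Examples

This section shows that the restrictions in Theorem 4.2(3) and Theorem 4.1 cannot be dropped, even when the weights solve (2.2) and every sample is classified correctly. All values are exact.

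### 5.1. An example for uAP

Let $p=2$, $c=3$, and
$$
w_1=(1,0)^\top,\qquad w_2=(2,1)^\top,\qquad w_3=(-3,-1)^\top.
$$
We use the following points.

| Point | Scores $(f_1,f_2,f_3)$ | Predicted label |
|---|---|---|
| $x_1=(1,-2)^\top$ | $(1,0,-1)$ | 1 |
| $x_2=w_2/3$ | $(2,5,-7)/3$ | 2 |
| $x_3=w_3/13$ | $(-3,-7,10)/13$ | 3 |
| $w_1$ | $(1,2,-3)$ | 2 |

For $n\ge5$, let the training set consist of $x_1$ with label 1, the points $x_2,2x_2,\dots,(n-3)x_2$ with label 2, and $x_3,2x_3$ with label 3.

We first check that these weights are the unique solution of (2.2) for $C\ge13$. By the table, they are feasible with zero slack, and their objective value is $8$. Let $(w',\zeta)$ be any feasible point, with slacks $\zeta_2,\zeta_3$ at $x_2,x_3$. Since $w_1=-w_2-w_3$,
$$
\sum_l w_l^\top w'_l=3x_2^\top(w'_2-w'_1)+13x_3^\top(w'_3-w'_1)\ge16-3\zeta_2-13\zeta_3.
$$
The objective value of $(w',\zeta)$ is therefore
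$$
\frac12\sum_l\|w'_l-w_l\|^2+\sum_lw_l^\top w'_l-8+C\sum_i\zeta_i\ \ge\ 8+\frac12\sum_l\|w'_l-w_l\|^2,
$$
which proves the claim.

The class proportions are $(1,n-3,2)/n$, so $l^*=1$. However, $S(w_1)=\{2\}$. Proposition 2.2 gives
$$
G_T\!\left(\frac{\xi w_1}{\|w_1\|}\right)\le\frac3n\quad\text{for every }\xi>0,
\qquad
G_T\!\left(\frac{\xi x_1}{\|x_1\|}\right)=1-\frac1n\quad\text{for large }\xi.
$$
Since $n$ is arbitrary, the direction $w_{l^*}$ guarantees no fixed positive fraction of the optimal fooling rate.

### 5.2. An example for cuAP

Add the samples $(2,-3)^\top$ and $(3,-4)^\top$ with label 1. Their scores are $(2,1,-3)$ and $(3,2,-5)$. They need no slack, so the solution of (2.2) is unchanged.

All three samples of class 1 have $d_2=1/\sqrt2$. Their values of $d_3$ are $2/\sqrt{17}$, $5/\sqrt{17}$ and $8/\sqrt{17}$. Two of the three have $d_2<d_3$, so the rule of [8] selects $v_{12}$.

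Take $\xi=1/2$. By (2.7), $\xi v_{12}$ fools none of these samples, because $\xi<1/\sqrt2$ and $v_{13}^\top v_{12}<0$. In contrast, $\xi v_{13}$ fools $x_1$, because $2/\sqrt{17}<\xi$.

## 6. Conclusions

Along a fixed direction, a sample keeps its label forever exactly when no other score grows faster than its own. This fact gives the sharp fooling rate of Su, Li and Cui for both binary and multiclass linear SVMs. For a large budget in the multiclass case, any sample of the rarest class is an optimal direction. The weight vector of that class is also optimal under (4.1), but can otherwise fool an arbitrarily small fraction of the data.

## References

[1] C. Cortes and V. Vapnik, *Support-vector networks*, Machine Learning, 20 (1995), pp. 273–297.

[2] K. Crammer and Y. Singer, *On the algorithmic implementation of multiclass kernel-based vector machines*, J. Mach. Learn. Res., 2 (2001), pp. 265–292.

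[3] T. Gupta, A. Sinha, N. Kumari, M. Singh, and B. Krishnamurthy, *A method for computing class-wise universal adversarial perturbations*, arXiv:1912.00466, 2019.

[4] M. Hein, M. Andriushchenko, and J. Bitterwolf, *Why ReLU networks yield high-confidence predictions far away from the training data and how to mitigate the problem*, in CVPR, 2019; arXiv:1812.05720.

[5] S.-M. Moosavi-Dezfooli, A. Fawzi, O. Fawzi, and P. Frossard, *Universal adversarial perturbations*, in CVPR, 2017; arXiv:1610.08401.

[6] S.-M. Moosavi-Dezfooli, A. Fawzi, and P. Frossard, *DeepFool: a simple and accurate method to fool deep neural networks*, in CVPR, 2016.

[7] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[8] W. Su, Q. Li, and C. Cui, *Optimization models and interpretations for three types of adversarial perturbations against support vector machines*, arXiv:2204.03154, 2022.

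[9] W. Su, Y. Shen, C. Cui, and Q. Li, *Optimization models and interpretations for adversarial perturbations against support vector machines*, journal article; abstract at https://research.buaa.edu.cn/en/publications/optimization-models-and-interpretations-for-adversarial-perturbat/.

[10] C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow, and R. Fergus, *Intriguing properties of neural networks*, in ICLR, 2014.

[11] C. Zhang, P. Benz, T. Imtiaz, and I.-S. Kweon, *CD-UAP: Class discriminative universal adversarial perturbation*, in AAAI, 2020.

[12] C. Zhang, P. Benz, T. Imtiaz, and I.-S. Kweon, *Understanding adversarial examples from the mutual influence of images and perturbations*, in CVPR, 2020; arXiv:2007.06189.
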